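# Overhearing and the Approximation Threshold of Reliable Data Dissemination in Duty-Cycled WSNs

Claude

*Autonomous unpublished manuscript*

**Abstract**—In the reliable dissemination problem of Han et al., each node of a duty-cycled Wireless Sensor Network (WSN) is assigned a parent and a time slot, and packets heard in any other way do not count. We ask how hard it is to minimize expected energy when nodes keep what they overhear. As in their model, links are independent and symmetric, and the power levels and the lowest link quality are constants. Suppose also that every link loses a packet with at least a constant probability. Then a polynomial-time policy comes within a constant factor of the best tree, although that tree is NP-hard to approximate within a factor $\Omega(\log\Delta)$, where $\Delta$ is the maximum degree. Against the best adaptive policy, the best polynomial-time ratio on general topologies is $\Theta(\log D/\log\log D)$ unless NP = RP. Here $D=\min\{\Delta,\log(\Delta\ell)\}$ and $\ell$ is the length of the working period. For always-active networks this ratio is $\Theta(\log\log\Delta/\log\log\log\Delta)$. We also determine how the threshold rises to $\Theta(\log\Delta)$ as links become perfect.

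## I. INTRODUCTION

A sensor node that forwards a packet over lossy links must repeat it until its receivers have it. Han, Luo, Xiang, Xiao and Huang [1] formalized the resulting Energy-efficient Reliable Data Dissemination (ERDD) problem. Its solutions, called Viable Data-dissemination Solutions (VDSs), consist of a tree, a power assignment and a schedule. They gave an $O(\log\Delta\log k)$ approximation for sessions with $k$ nodes.

A VDS decides in advance which transmissions count for each receiver. With perfect links this loses nothing, and the problem contains set cover. With lossy links, a node often hears the packet from a transmission meant for someone else. Keeping such packets can only save energy. Our question is whether it also changes the *complexity* of the problem: does the logarithmic barrier of set cover survive?

It does not. Suppose every link has loss probability at least $q\in[0,1/2]$, and put

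$$h=\ln\frac eq,\qquad D=\max\bigl\{16,\min\{\Delta,\lceil\ln(\Delta\ell)\rceil\}\bigr\},$$

$$\alpha=\min\Bigl\{1+\ln\Delta,\ \ h+\ln D,\ \ \frac{h\ln D}{\ln\ln D}\Bigr\}.\tag{1}$$

For $q=0$ we take $h=\infty$. We show that the best polynomial-time ratio against the optimal adaptive policy is $\Theta(\alpha)$, for both multicast and broadcast, unless NP = RP. This holds for independent symmetric links on general topologies, with the power levels and the lowest link quality treated as constants, as in [1]. Table I lists the main cases.

**TABLE I. Polynomial-time ratios under these assumptions**

| Output | Benchmark | Setting | Ratio |
|---|---|---|---|
| VDS | best VDS | all link qualities $1/2$ | $\Omega(\log\Delta)$ |
| policy | best VDS | constant $q>0$ | $O(1)$ |
| policy | best policy | constant $q>0$, $\ell\le\Delta^{O(1)}$ | $\Theta(\log\log\Delta/\log\log\log\Delta)$ |
| policy | best policy | constant $q>0$, unrestricted $\ell$ | $\Theta(\log\Delta/\log\log\Delta)$ |
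| policy | best policy | $q=0$ | $\Theta(\log\Delta)$ |

Losses help because a sparse random sample of the receivers is unlucky, and every policy must cover that sample many times. A single cover of a sparse random sample is therefore much cheaper than the optimum. The obstacle is that the receivers missed by a rounded linear program are strongly correlated and need not resemble a random sample. Our main tool is a procedure that removes this correlation.

Section II discusses earlier work and Section III defines the problem. Section IV gives the algorithms, Section V analyzes them, and Section VI gives the lower bounds. Section VII concludes. Full proofs are in the Appendix.

## II. RELATED WORK

**Dissemination over Unreliable Links:** Our model and the VDS benchmark come from [1]. Overhearing is exploited by opportunistic routing [2] and opportunistic flooding [3], which are protocols without approximation guarantees for our objective. Work on noisy radio networks [4] concerns time and throughput.

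**Stochastic Covering:** Goemans and Vondrák [5] studied adaptive set cover with random sets, including reusable ones. That work and later work on stochastic submodular cover [6] give logarithmic ratios. These are optimal in general because deterministic set cover is a special case [7], [8].

**Scheduling under Uncertainty:** Crutchfield et al. [9] gave a doubly logarithmic approximation for independent jobs on unreliable machines. We borrow their representation of failures by hidden exponential demands. There, a machine serves one job per step, and network flow rounds the linear program with constant loss. A wireless transmission serves a set of receivers, so our linear programs can have logarithmic integrality gaps.

**Other Techniques:** Lemma 2 uses sampling with alteration, as in [10]. The entropy argument in Lemma 4 adapts the idea of conditioning on randomly revealed coordinates [11], [12]. Covering first and then connecting by a Steiner tree follows Guha and Khuller [13]. Lemma 6 is the Lund–Yannakakis reduction [7]; our addition is the gadget of Lemma 7.

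**Summary:** We know of no published result that determines the approximation threshold for dissemination with overhearing, or for the underlying covering problem, when losses are independent and bounded away from zero.

## III. MODEL AND PROBLEM DEFINITION

Each node $v$ is active in a non-empty set $A(v)\subseteq\{1,\dots,\ell\}$ of slots. A node may transmit in any slot, at one of several power levels between $\epsilon_{\min}$ and $\epsilon_{\max}$. Let $\rho=\epsilon_{\max}/\epsilon_{\min}$.

The link quality $p_{uv}(\epsilon)=p_{vu}(\epsilon)\le1-q$ is non-decreasing in the power $\epsilon$. Links of quality below $\Lambda$ carry no data, so we set their quality to zero. Let $G$ be the graph of links at power $\epsilon_{\max}$, and let its degrees be at most $\Delta$. A transmission by $u$ in slot $t$ at power $\epsilon$ costs $\epsilon$. Each $v$ with $t\in A(v)$ receives it with probability $p_{uv}(\epsilon)$, independently over nodes and transmissions. As in the objective of [1], listening and control messages are free, and collisions and delay are not modeled.

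A source $s$ must inform a non-empty set $\mathcal R$ of other nodes, all connected to $s$ in $G$.

**Definition 1 (VDS [1]):** A VDS consists of a tree rooted at $s$ that spans $\mathcal R$, a power $L(u)$ at which each node reaches its tree neighbors, and sets $S(u,t)$ of children of $u$ active in slot $t$ that together contain all children of $u$. Its cost is $\sum_{u,t}L(u)\,\mathbb E\chi_{u,t}$. Here $\chi_{u,t}$ is the number of transmissions by $u$ in slot $t$ until every member of $S(u,t)$ has received one of them. The minimum cost is $\mathrm{OPT}_{\rm VDS}$.

**Definition 2 (Policy):** A policy repeatedly chooses an informed node, a slot and a power, knowing all earlier receptions. Every node that receives a transmission becomes informed. The minimum expected cost of informing $\mathcal R$ is $\mathrm{OPT}$. A policy is *polynomial-time* if each choice is computed, possibly with randomness, in time polynomial in the input and the history.

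Clearly $\mathrm{OPT}\le\mathrm{OPT}_{\rm VDS}$. We approach the network problem through the following stochastic set cover problem.

**Definition 3 (Lossy Covering):** We are given receivers $\mathcal R$ and a finite set of reusable actions. Action $a$ costs $c_a>0$ and reaches each $v$ independently with probability $p_{av}\in[0,1-q]$. Each action has $p_{av}>0$ for at most $\Delta$ receivers. Each receiver has $p_{av}>0$ for at least one and at most $f$ actions. The minimum expected cost of adaptively reaching all receivers is $\mathrm{opt}$.

For lossy covering we define $D$ with $f$ in place of $\Delta\ell$. The analogue of a VDS is a *fixed assignment*, a family of pairs $(a,Q)$ whose sets $Q$ cover $\mathcal R$. Each pair costs $c_a$ times the expected number of repetitions of $a$ needed to reach all of $Q$.

## IV. APPROXIMATION ALGORITHMS

### A. Plans

A *plan* is a non-negative vector $z$ indexed by actions. Write

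$$c(z)=\sum_ac_az_a,\qquad z(v)=\sum_ap_{av}z_a,\qquad \kappa_v=\min_a\frac{c_a}{p_{av}},\qquad\kappa(Q)=\sum_{v\in Q}\kappa_v .$$

Thus $\kappa_v$ is the expected cost of serving $v$ alone.

To *play* $z$, independently round each $z_a$ to an adjacent integer with mean $z_a$, and perform $a$ that many times. The expected cost is $c(z)$. Receiver $v$ is missed with probability

$$\prod_a(1-p_{av})^{\lfloor z_a\rfloor}\bigl(1-p_{av}(z_a-\lfloor z_a\rfloor)\bigr)\le e^{-z(v)}.\tag{2}$$

For a demand vector $b$, a set $Q\subseteq\mathcal R$ and $\theta\in(0,1]$, define

$$\tau(b)=\min\{c(z):z\ge0,\ z(v)\ge b_v\text{ for all }v\},$$

$$\Phi_\theta(Q)=\min_{z\ge0}\Bigl[c(z)+\theta\sum_{v\in Q}\kappa_ve^{-z(v)}\Bigr].$$

We write $\tau(Q)$ when $b$ is the indicator of $Q$. The first program is linear. The second is convex, its minimizers satisfy $c(z)\le\kappa(Q)$, and its value is at least $\theta\max_{v\in Q}\kappa_v$. The ellipsoid method therefore solves it within a factor 2 in polynomial time.

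Finally, $Q[x]$ denotes a random subset of $Q$ that contains each element independently with probability $x$.

### B. Solving Lossy Covering

The first algorithm plays one plan and then repairs the failures individually.

> **Algorithm 1: PLAN-REPAIR($Q$)**
> 1. Play a plan that attains $\Phi_1(Q)$ within a factor 2.
> 2. For each $v\in Q$ still uninformed, repeat an action attaining $\kappa_v$ until $v$ is reached.

By (2), its expected cost is at most $2\Phi_1(Q)$. The second algorithm prepares the set on which PLAN-REPAIR is run.

> **Algorithm 2: SCATTER**
> 1. Play a plan that attains $\Phi_{1/D}(\mathcal R)$ within a factor 2. Let $Q_1$ be the set of uninformed receivers.
> 2. Set $r=\lceil\sqrt{\ln D}\,\rceil$ and $N=32r^2$.
> 3. For $i=1,\dots,N$, draw a fresh sample $W_i\sim Q_1[1/r]$, compute by a fixed rule a plan $z^i$ attaining $\tau(W_i)$, and play $6z^i$.
> 4. Let $Q_2$ be the set of uninformed receivers, and run PLAN-REPAIR($Q_2$).

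Line 3 always samples from $Q_1$ and ignores feedback. Its purpose is to make $Q_2$ resemble a sparse independent sample.

### C. Solving Multicast and Broadcast

Given a network, create a unit-cost action $(u,t)$ for every node $u$ and slot $t$ in which some destination adjacent to $u$ is active. It reaches $v\in\mathcal R$ with probability $p_{uv}(\epsilon_{\max})$ if $t\in A(v)$, and with probability zero otherwise. This *associated covering instance* has parameters $\Delta$ and $f=\Delta\ell$. It ignores the requirement that a transmitter be informed, which Algorithm 3 restores.

> **Algorithm 3: DISSEMINATE**
> 1. Choose a maximal set $J\subseteq\mathcal R\cup\{s\}$ that contains $s$ and has pairwise distances at least 3 in $G$.
> 2. Compute a 2-approximate minimum-edge Steiner tree for $J$ [14], and unicast the packet along it.
> 3. Run Algorithm 1 on $\mathcal R$, or Algorithm 2, on the associated instance. Before each action $(u,t)$, unicast the packet to $u$ along a shortest path from $J$.

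All transmissions use power $\epsilon_{\max}$. A unicast hop is repeated in an active slot of the next node until it succeeds. The covering algorithm is told only about receptions caused by its own actions.

## V. PERFORMANCE ANALYSIS

### A. A Method for Performance Analysis

Let $X=(X_v)_{v\in\mathcal R}$ be independent exponential variables of mean 1. We compare our algorithms with the expected cost of meeting these random demands fractionally,

$$\mu=\mathbb E\,\tau(X).$$

**Lemma 1:** We have

- (a) $\tau(\mathcal R)\le\mathrm{opt}$;
- (b) $\mu\le h\cdot\mathrm{opt}$;
- (c) $\mathbb E\,\tau(\mathcal R[x])\le\mu/\ln(1/x)$ for $0<x<1$.

Next, a plan of cost $O(\mu)$ suffices to bring the cost of individual repair down to $O(D\mu)$.

**Lemma 2:** $\Phi_{1/D}(\mathcal R)\le8\mu$.

### B. Analyzing the PLAN-REPAIR Algorithm

**Lemma 3:** $\Phi_1(\mathcal R)$ is at most $2h+1$ times the cost of any fixed assignment.

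**Theorem 1:** For lossy covering, the expected cost of PLAN-REPAIR($\mathcal R$) is at most $2\min\{1+\ln\Delta,\ 8h+\ln D\}\cdot\mathrm{opt}$. It is also at most $4h+2$ times the cost of the best fixed assignment.

### C. Analyzing the SCATTER Algorithm

Within one round of line 3, the failures may depend on the whole sample and may be arbitrarily correlated. The next lemma shows that, apart from a small exceptional set, the receivers missed by all rounds are still dominated by an independent sample.

**Lemma 4:** Let $0<x\le1/2$. Let $(W,F)$ be any random pair with $F\subseteq W\sim Q[x]$ and $\Pr[v\notin F\mid v\in W]\le e^{-6}$ for all $v\in Q$. Let $(W_i,F_i)$, $1\le i\le N$, be independent copies. On an extension of the probability space there are random sets $Y,Z\subseteq Q$ such that

- (a) $Q\setminus\bigcup_iF_i\subseteq Y\cup Z$;
- (b) $\Pr[v\in Z]\le e^{-N/8}$ for every $v$;
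- (c) $Y$ is stochastically dominated by $Q[e^{-Nx/32}]$.

The exponent in (b) is proportional to $N$, although a receiver is sampled in only about $Nx$ rounds. Thus $O(\ln D)$ rounds make $Z$ negligible, while by Lemma 1(c) each round costs only $O(\mu/\ln\ln D)$.

**Theorem 2:** For lossy covering with $q>0$ and arbitrary costs, the expected cost of SCATTER is at most

$$\Bigl(64+1540\,\frac{\ln D}{\ln\ln D}\Bigr)h\cdot\mathrm{opt}.$$

### D. Analyzing the DISSEMINATE Algorithm

**Lemma 5:** The associated covering instance has $\mathrm{opt}\le\mathrm{OPT}/\epsilon_{\min}$, and it has a fixed assignment of cost at most $\mathrm{OPT}_{\rm VDS}/\epsilon_{\min}$. If the covering algorithm has expected cost $C$, then DISSEMINATE has expected cost at most $(4\rho/\Lambda)(\mathrm{OPT}+\epsilon_{\min}C)$.

Lemma 5 and Theorems 1 and 2 immediately give our upper bound for networks.

**Theorem 3:** For multicast and broadcast in the model of Section III, DISSEMINATE is a polynomial-time policy. Using whichever of Algorithms 1 and 2 has the smaller guarantee, its expected cost is $O(\alpha\rho/\Lambda)\cdot\mathrm{OPT}$. Using Algorithm 1, its expected cost is at most $(4\rho/\Lambda)(4h+3)\cdot\mathrm{OPT}_{\rm VDS}$.

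## VI. HARDNESS OF APPROXIMATION

The following results show that the order of $\alpha$ cannot be improved and that overhearing is essential. The networks used are symmetric graphs, and we do not claim that they embed in the plane.

**Theorem 4:** There is an absolute constant $c>0$ with the following property. Fix $\Delta$, $\ell$ and a rational $q\in[0,1/2]$ with $c\alpha>1$. Consider broadcast with degree at most $\Delta$, period at most $\ell$, one power level, and all links of quality $1-q$. It is NP-hard to approximate $\mathrm{OPT}$ within $c\alpha$, and no polynomial-time policy has ratio $c\alpha$ unless NP = RP.

**Corollary 1:** Let $n$ be the input size and fix $q>0$. Lossy covering has a polynomial-time policy of ratio $O(\ln\ln n/\ln\ln\ln n)$. So does dissemination with fixed $\rho$ and $\Lambda$. For both problems this order is optimal, even with unit costs and all non-zero probabilities equal to $1/2$, unless 3SAT has a randomized algorithm running in time $n^{O(\ln\ln\ln n)}$.

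**Theorem 5:** Consider broadcast in always-active networks whose links all have quality $1/2$. For an absolute constant $c>0$, the following are NP-hard whenever the stated factor exceeds 1:

- (a) approximating $\mathrm{OPT}_{\rm VDS}$ within $c\ln\Delta$, with one power level;
- (b) approximating $\mathrm{OPT}$ within $c\ln\min\{\rho,\Delta\}$, with two power levels.

By (a), an algorithm that must output a VDS cannot match the constant ratio of Theorem 3 unless P = NP. By (b), some dependence on $\rho$ is necessary in multi-hop networks, although Theorem 2 has no dependence on the range of costs.

## VII. CONCLUSION

For independent symmetric links with constant $\rho$ and $\Lambda$, we have determined the approximation threshold of dissemination with overhearing up to a constant factor, as a function of the degree, the working period and the loss probability. The results are asymptotic, and we have neither optimized the constants nor run simulations. The correct dependence on $\rho$ and $\Lambda$ remains open.

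## REFERENCES

[1] K. Han, J. Luo, L. Xiang, M. Xiao and L. Huang, "Achieving energy efficiency and reliability for data dissemination in duty-cycled WSNs," *IEEE/ACM Trans. Netw.*, 2015.

[2] S. Biswas and R. Morris, "ExOR: Opportunistic multi-hop routing for wireless networks," *SIGCOMM*, 2005.

[3] S. Guo, Y. Gu, B. Jiang and T. He, "Opportunistic flooding in low-duty-cycle wireless sensor networks with unreliable links," *MobiCom*, 2009.

[4] K. Censor-Hillel, B. Haeupler, D. E. Hershkowitz and G. Zuzic, "Broadcasting in noisy radio networks," arXiv:1705.07369, 2017.

[5] M. Goemans and J. Vondrák, "Stochastic covering and adaptivity," *LATIN*, 2006.

[6] L. Hellerstein, D. Kletenik and S. Parthasarathy, "A tight bound for stochastic submodular cover," *J. Artif. Intell. Res.*, 2021.

[7] C. Lund and M. Yannakakis, "On the hardness of approximating minimization problems," *J. ACM*, 1994.

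[8] U. Feige, "A threshold of ln n for approximating set cover," *J. ACM*, 1998.

[9] C. Crutchfield, Z. Dzunic, J. T. Fineman, D. R. Karger and J. H. Scott, "Improved approximations for multiprocessor scheduling under uncertainty," arXiv:0802.2418, 2008.

[10] N. Bansal, N. Korula, V. Nagarajan and A. Srinivasan, "Solving packing integer programs via randomized rounding with alterations," *Theory Comput.*, 2012.

[11] A. Montanari, "Estimating random variables from random sparse observations," *Eur. Trans. Telecommun.*, 2008.

[12] P. Raghavendra and N. Tan, "Approximating CSPs with global cardinality constraints using SDP hierarchies," *SODA*, 2012.

[13] S. Guha and S. Khuller, "Approximation algorithms for connected dominating sets," *Algorithmica*, 1998.

[14] L. Kou, G. Markowsky and L. Berman, "A fast algorithm for Steiner trees," *Acta Inform.*, 1981.

[15] R. Raz, "A parallel repetition theorem," *SIAM J. Comput.*, 1998.

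[16] D. P. Williamson and D. B. Shmoys, *The Design of Approximation Algorithms*, Cambridge Univ. Press, 2011.

## APPENDIX

**Proof of Lemma 1:** (a) Let $z_a$ be the expected number of uses of $a$ by an optimal policy. Then $z(v)$ is the expected number of receptions at $v$, which is at least 1.

(b) We may assume $q>0$. Convexity of $-\ln(1-p)$ and the inequality $q\ln(1/q)\le1-q$ give

$$-\ln(1-p)\le p\,\frac{\ln(1/q)}{1-q}\le hp\qquad(0\le p\le1-q).\tag{3}$$

Following [9], let each use of $a$ add $-\ln(1-p_{av})$ to a counter at $v$, and declare $v$ informed when its counter reaches the hidden value $X_v$. By memorylessness this generates the correct process. If the policy uses $a$ exactly $z_a$ times, then $hz(v)\ge X_v$ for all $v$ by (3). Hence $c(z)\ge\tau(X)/h$, and we take expectations.

(c) The set $Y=\{v:X_v>\ln(1/x)\}$ has the law of $\mathcal R[x]$, and $\tau(X)\ge\ln(1/x)\,\tau(Y)$. ∎

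**Proof of Lemma 2:** Let $z$ be an exact minimizer, and put $y_v=\kappa_ve^{-z(v)}/D$. The first-order conditions give $\sum_vp_{av}y_v\le c_a$, with equality when $z_a>0$. Hence $c(z)=\sum_vy_vz(v)$, and

$$\Phi_{1/D}(\mathcal R)=\sum_vy_v(1+z(v)).\tag{4}$$

Put $\beta_{av}=p_{av}\kappa_v/c_a\in[0,1]$ and $Y=\{v:X_v>z(v)\}$. The first-order conditions say that $\mathbb E\sum_{v\in Y}\beta_{av}\le D$ for every $a$. Call $v$ *uncrowded* if

$$\sum_{w\in Y\setminus\{v\}}\beta_{aw}\le3D\quad\text{for every }a\text{ with }p_{av}>0 .$$

This event is independent of $X_v$. We claim that it has probability at least $1/2$. It is certain if $D\ge\Delta$, and otherwise $f\le e^D$. Since $e^\beta\le1+(e-1)\beta$ on $[0,1]$, the exponential Markov inequality bounds the failure probability for one action by $e^{(e-1)D-3D}$. The union bound gives $e^{(e-3)D}\le1/2$, as $D\ge16$.

Let $Y'$ be the set of uncrowded members of $Y$. For every $a$, the sum $\sum_{v\in Y'}\beta_{av}$ is at most $3D+1\le4D$: if it is non-zero, apply the definition to a receiver with a non-zero term. So every plan $z'$ that meets the demands $X$ satisfies

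$$\sum_{v\in Y'}\kappa_vX_v\le\sum_ac_az'_a\sum_{v\in Y'}\beta_{av}\le4D\,c(z').$$

Since $\mathbb E[X_v\mathbf 1\{X_v>t\}]=(1+t)e^{-t}$, we obtain

$$\mu\ge\frac1{4D}\cdot\frac12\sum_v\kappa_v(1+z(v))e^{-z(v)}.$$

By (4), the right side equals $\Phi_{1/D}(\mathcal R)/8$. ∎

**Proof of Lemma 3:** Assume $q>0$. Consider a pair $(a,Q)$ of the assignment, and let $T$ be its expected number of repetitions. The number of repetitions is distributed as

$$\max_{v\in Q}\Bigl\lceil\frac{X_v}{-\ln(1-p_{av})}\Bigr\rceil,\tag{5}$$

which is at least $\max_{v\in Q}X_v/(hp_{av})$ by (3). Markov's inequality gives $\prod_{v\in Q}(1-e^{-2hTp_{av}})\ge1/2$, and so $\sum_{v\in Q}e^{-2hTp_{av}}\le\ln2$. Also $\kappa_v\le c_a/p_{av}\le c_aT$ for $v\in Q$.

Build a plan by adding $2hT$ to $z_a$ for every pair. The pair contributes $2hc_aT$ to $c(z)$, and $\sum_{v\in Q}\kappa_ve^{-z(v)}\le c_aT$. Summing over the pairs proves the lemma. ∎

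**Proof of Theorem 1:** Let $z^*$ attain $\tau(\mathcal R)$. Then

$$\kappa(\mathcal R)\le\sum_az_a^*\sum_vp_{av}\kappa_v\le\Delta\,\tau(\mathcal R).$$

The plan $(\ln\Delta)z^*$ therefore shows that $\Phi_1(\mathcal R)\le(1+\ln\Delta)\tau(\mathcal R)$. Adding $(\ln D)z^*$ to a minimizer for $\Phi_{1/D}(\mathcal R)$ shows that $\Phi_1(\mathcal R)\le\Phi_{1/D}(\mathcal R)+(\ln D)\tau(\mathcal R)$. The algorithm costs at most $2\Phi_1(\mathcal R)$, so Lemmas 1–3 complete the proof. ∎

**Proof of Lemma 4:** Entropy $H$ and mutual information $I$ are in nats. Put $\eta=e^{-6}$. Let $W_v,F_v$ be the membership indicators of $v$, and let $U_v=(W_v,F_v)$. Since $F\subseteq W$,

$$H(F_v\mid W_v)\le x\eta\ln(e/\eta)=7\eta x.$$

Independently of $(W,F)$, erase each coordinate of $U$ with probability $1/2$, using a separate coin for each. Let $O_v$ be a blank if $v$ is erased, and $U_v$ otherwise.

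*Step 1: an order in which the past reveals little.* We claim that every non-empty $Q'\subseteq Q$ contains an element $v$ with

$$I(W_v;O_{Q'\setminus\{v\}})\le14\eta x.\tag{6}$$

For any ordering of $Q'$, the independence of the $W_v$ and the chain rule give

$$\sum_{v\in Q'}H(W_v)\le H(U_{Q'})\le\sum_{v\in Q'}\bigl[H(W_v\mid U_{<v})+H(F_v\mid W_v)\bigr].$$

Hence $\sum_{v\in Q'}I(W_v;U_{<v})\le7\eta x|Q'|$.

Let $\gamma_v(t)$ be the average of $I(W_v;U_T)$ over $T\sim(Q'\setminus\{v\})[t]$. Order $Q'$ by independent uniform timestamps in $[0,1]$ and average the last inequality. This gives

$$\sum_{v\in Q'}\int_0^1\gamma_v(t)\,dt\le7\eta x|Q'|.$$

Each $\gamma_v$ is non-negative and non-decreasing, so some $v$ has $\gamma_v(1/2)\le14\eta x$. As the erasures are independent of $U$, the left side of (6) equals $\gamma_v(1/2)$. This proves the claim.

Apply the claim repeatedly, choosing the last element first. We obtain a deterministic ordering of $Q$ in which $I(W_v;O_{<v})\le14\eta x$ for every $v$.

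*Step 2: one copy.* Put $\omega_v=\Pr[v\in W\mid O_{<v}]$ and $\psi_v=\Pr[v\in F\mid O_{<v}]$. Then $I(W_v;O_{<v})=\mathbb E\,\mathrm{KL}(\omega_v\|x)$, where KL is the binary relative entropy.

As a function of $\omega$, both $\mathrm{KL}(\omega\|x)$ and its derivative vanish at $x$, and its second derivative is at least $1/x$ on $(0,x]$. Thus $\mathrm{KL}(\omega\|x)\ge x/8$ for $\omega\le x/2$, and

$$\Pr[\omega_v\le x/2]\le112\eta .$$

The variable $\omega_v-\psi_v$ is non-negative with mean at most $\eta x$, so $\Pr[\omega_v-\psi_v\ge x/4]\le4\eta$. Therefore

$$\Pr[\psi_v\ge x/4]\ge1-116e^{-6}>1/2.\tag{7}$$

*Step 3: all copies.* Give the $N$ copies independent erasures, and write $O^i_v,\psi^i_v$ for copy $i$. Define

$$Z=\{v:\psi^i_v\ge x/4\text{ for fewer than }N/4\text{ indices }i\},$$

$$Y=\{v\notin Z:O^i_v\ne(1,1)\text{ for all }i\}.$$

Property (a) is immediate. For fixed $v$ the variables $\psi_v^i$ are independent, so (7) and Hoeffding's inequality give (b).

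For (c), reveal $(O^1_v,\dots,O^N_v)$ one element at a time, in the order from Step 1. The history before $v$ determines whether $v\in Z$ and which earlier elements lie in $Y$. Given this history, the copies remain independent, and $O_v^i=(1,1)$ with probability $\psi^i_v/2$. The conditional probability that $v\in Y$ is thus zero if $v\in Z$, and otherwise at most

$$(1-x/8)^{N/4}\le e^{-Nx/32}.$$

This bound holds for every history, so coupling the elements one at a time places $Y$ inside an independent sample of that density. ∎

**Proof of Theorem 2:** Let $z$ be the plan in line 1. By (2) and Lemma 2,

$$c(z)+\mathbb E\,\kappa(Q_1)/D\le16\mu.\tag{8}$$

Condition on $Q_1$. By monotonicity of $\tau$ and Lemma 1(c), line 3 has expected cost at most $6N\mu/\ln r$.

Let $F_i$ be the set of members of $W_i$ reached in round $i$, whether or not they were already informed. The pairs $(W_i,F_i)$ are independent and identically distributed. By (2) they satisfy the hypothesis of Lemma 4 with $Q=Q_1$ and $x=1/r$. Our parameters give $e^{-N/8}\le1/D$ and $e^{-Nx/32}=e^{-r}\le1/r$. Hence $Q_2\subseteq Y\cup Z$, where

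$$\mathbb E\,\tau(Y)\le\mu/\ln r,\qquad\mathbb E\,\kappa(Z)\le\kappa(Q_1)/D.$$

Multiplying a plan that attains $\tau(Y)$ by $\ln D$ shows that, for every outcome,

$$\Phi_1(Q_2)\le(\ln D)\,\tau(Y)+\kappa(Q_1)/D+\kappa(Z).$$

Line 4 therefore has expected cost at most $2\mu\ln D/\ln r+4\kappa(Q_1)/D$. The algorithm never needs to know $Y$ or $Z$.

Remove the conditioning and use (8). The total expected cost is at most

$$64\mu+(6N+2\ln D)\mu/\ln r.$$

Finally, $N\le128\ln D$, $\ln r\ge\frac12\ln\ln D$ and $\mu\le h\cdot\mathrm{opt}$. ∎

**Proof of Lemma 5:** A covering policy can simulate any network policy. It replaces a transmission by $u$ in slot $t$ with the action $(u,t)$, if that action exists. It discards receptions at random to match a lower power, and it simulates receptions outside $\mathcal R$ with its own coins. Each network transmission costs at least $\epsilon_{\min}$, so $\mathrm{opt}\le\mathrm{OPT}/\epsilon_{\min}$.

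Similarly, a VDS yields the pairs $((u,t),S(u,t)\cap\mathcal R)$, with empty sets omitted. Raising the power and dropping receivers cannot increase the expected number of repetitions. This proves the second claim.

Consider any successful execution, and let $M$ be the set of nodes that transmit. This set contains $s$, is connected in $G$, and meets the closed neighborhood of each node of $J$. Those neighborhoods are disjoint, so $|J|\le|M|$. Hence some tree with at most $2|M|$ edges spans $J$, and the tree in line 2 has at most $4|M|$ edges. Averaging over the executions of an optimal policy bounds its size by $4\,\mathrm{OPT}/\epsilon_{\min}$.

By maximality of $J$, every destination is within two hops of $J$, so the transmitter of every action is within three. A unicast hop has expected cost at most $\epsilon_{\max}/\Lambda$. An action together with its unicast path therefore costs at most $4\epsilon_{\max}/\Lambda$ in expectation. Adding the costs of lines 2 and 3 proves the lemma. ∎

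**The Construction for Section VI:** We use the following form of label cover hardness. It follows from the PCP theorem and Raz's theorem [15] applied to regular instances; see [16, Sec. 16.4].

> For every integer $m\ge2$, a 3SAT formula of size $n$ can be mapped in time $n^{O(\ln m)}$ to a $d$-regular bipartite graph, a label set $\Sigma$, and maps $\pi_e:\Sigma\to\Sigma$, where $d,|\Sigma|\le m^{O(1)}$. A labeling $\sigma$ satisfies an edge $e=(u,w)$ if $\pi_e(\sigma_u)=\sigma_w$. If the formula is satisfiable (YES), some labeling satisfies every edge. Otherwise (NO), every labeling satisfies at most a $1/m^2$ fraction of the edges.

Let $K$ be the number of vertices, so that there are $dK/2$ edges. Taking disjoint copies preserves both cases, and we may assume that $2m$ divides $K$.

Choose $B\subseteq\{0,1\}^\Sigma$ so that every assignment of bits to at most $m$ labels extends to a member of $B$. There are at most $(2|\Sigma|)^m$ non-empty assignments, and a random vector extends each with probability at least $2^{-m}$. Greedy selection thus gives $|B|=2^{O(m)}$ in time $2^{m^{O(1)}}$.

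For each edge $e=(u,w)$ and each $b\in B$, create a *cluster* of $g$ receivers, where $g$ is chosen below. For each vertex and label, create a *label set*. The cluster $(e,b)$ belongs to the label set $(u,\sigma)$ when $b(\pi_e(\sigma))=1$, and to $(w,\sigma)$ when $b(\sigma)=0$. Each cluster lies in at least one and at most $2|\Sigma|$ label sets. Each label set contains at most $d|B|$ clusters.

**Lemma 6:** In the YES case, $K$ label sets cover all clusters. In the NO case, any family of at most $mK/8$ label sets leaves an uncovered cluster on at least half of the edges.

*Proof:* In the YES case, take the label sets of a satisfying labeling.

In the NO case, let $C_u$ be the set of labels chosen at $u$. The average of $|C_u|+|C_w|$ over the edges is at most $m/4$, so this sum exceeds $m$ on at most a quarter of them. Suppose that more than half of the edges have all their clusters covered. Then more than a quarter are fully covered and have $|C_u|+|C_w|\le m$.

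On such an edge, $\pi_e(C_u)$ meets $C_w$. Otherwise some $b\in B$ is 0 on $\pi_e(C_u)$ and 1 on $C_w$, and $(e,b)$ is uncovered. Choosing a uniform label from each non-empty $C_u$ satisfies such an edge with probability at least $1/(|C_u||C_w|)\ge4/m^2$. The expected satisfied fraction exceeds $1/m^2$, a contradiction. ∎

We regard each set as a unit-cost action that reaches each of its members with probability $1-q$. The maximum of $j$ independent exponentials of mean 1 has expectation between $\ln j$ and $1+\ln j$. By (5), the expected number $T_j$ of repetitions needed to reach $j$ given members satisfies

$$\frac{\ln j}{\ln(1/q)}\le T_j\le1+\frac{1+\ln j}{\ln(1/q)}=O\Bigl(1+\frac{\ln j}h\Bigr).\tag{9}$$

For constant $q$, repeating the $K$ label sets until all receivers are reached gives only the bound $O(mK)$, which leaves no gap. We therefore add actions that are useful against scattered losses but ineffective against a cluster that was missed entirely.

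Set $g=m^2$, and divide the edges into $K/(2m)$ *batches* of $dm$ edges. A *transversal* of a batch consists of one receiver from each of its $dm|B|$ clusters. Add all transversals as actions. There are $2^{2^{O(m)}}$ per batch, and every action has size $2^{O(m)}$.

**Lemma 7:** In the YES case, $\mathrm{opt}=O(K(1+\ln m/h))$. In the NO case, every cover of the receivers by label sets and transversals has more than $mK/8$ sets.

*Proof:* In the NO case, suppose a cover has at most $mK/8$ label sets. By Lemma 6, at least half of the batches contain a cluster that these sets miss entirely. Each such batch needs $m^2$ transversals, for a total of at least $mK/4$.

In the YES case, use each of the $K$ covering label sets $\max\{1,\lceil\ln m/\ln(1/q)\rceil\}$ times. Each receiver then remains uninformed independently, with probability at most $1/m$. In each batch, repeatedly use a transversal that contains an uninformed receiver from every unfinished cluster.

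The finishing time $T$ of a cluster is a sum of independent geometric variables, one for each uninformed member. Since $q\le1/2$, each such variable $\xi$ has $\mathbb E(4/3)^\xi\le2$. Hence

$$\mathbb E(4/3)^T\le(1+1/m)^{m^2}\le e^m.$$

By Jensen's inequality, the expected maximum of $T$ over the clusters of a batch is at most

$$\frac{m+\ln(dm|B|)}{\ln(4/3)}=O(m).$$

The $K/(2m)$ batches together cost $O(K)$. ∎

**Lemma 8:** The instance of Lemma 7 can be realized by a broadcast network with unit power and all links of quality $1-q$, in either of two ways:

- (i) with period 1 and degree $2^{2^{O(m)}}$;
- (ii) with period $2^{2^{O(m)}}$ and degree $2^{O(m)}$.

Without transversals, and for any $g=2^{O(m)}$, the instance can be realized with period 1 and degree $2^{O(m)}$. In each case $\mathrm{OPT}\le\mathrm{opt}+O(K)$, and the receivers exposed to any one transmission lie within a single action.

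*Proof:* For (i), and for the version without transversals, make each receiver a node and give each action a *relay* node adjacent to its members. All nodes are always active.

For (ii), keep the relays of the label sets, and give each batch one relay adjacent to all its receivers. Number the clusters and their members in the same way in every batch. Create one slot for each way of choosing a member of each numbered cluster, and wake exactly the chosen receivers, in all batches, in that slot. A batch relay can then perform any transversal of its batch.

Next, color the label sets so that two sets meeting a common batch have different colors. A label set meets at most $d$ batches, and a batch meets at most $2dm|\Sigma|$ label sets, so $m^{O(1)}$ colors suffice. Create one slot per color, and wake in it the receivers that lie in a label set of that color. All nodes other than receivers are always active.

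A label relay performs its action in the slot of its color, and it never reaches a receiver outside its set. A batch relay transmitting in a color slot reaches receivers of at most one label set.

It remains to inform the relays. Their number is at most $PK$, where $P=2^{2^{O(m)}}$ in (i) and $P=|\Sigma|+1$ otherwise. By taking more copies, assume $K\ge P$. Add a path of $\lceil K/P\rceil$ always-active nodes starting at $s$. Attach each relay to one path node, with at most $P^2$ relays per node. By (9), informing the path and all relays costs $O((K/P)\ln P)=O(K)$. After that, any covering policy can be run. Receivers are adjacent only to relays, which completes the proof of the last assertion. ∎

**Proof of Theorem 4:** By choosing $c$ small, we may assume that $\alpha$ exceeds any required absolute constant.

*Case 1: $\alpha\le2\ln D$.* Here $D>16$, so $\Delta\ge D$ and $\max\{\ln\Delta,\ln\ell\}\ge(D-1)/2$. Take $m=\lfloor c_1\ln D\rfloor$ for a small absolute constant $c_1$. Then realization (i) or (ii) fits within the allowed degree and period. By Lemmas 7 and 8, the YES case has $\mathrm{OPT}=O(K(1+\ln m/h))$. In the NO case, every successful execution makes more than $mK/8$ transmissions. The gap is

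$$\Omega\Bigl(\min\Bigl\{\ln D,\ \frac{h\ln D}{\ln\ln D}\Bigr\}\Bigr)=\Omega(\alpha).$$

*Case 2: $\alpha>2\ln D$.* By (1), $h\ge\alpha/2$ and $\ln\Delta\ge\alpha-1$. Use the network without transversals, with $g=1$ and $m=\lfloor c_1\ln\Delta\rfloor$. By Lemma 6 and (9), the YES case has $\mathrm{OPT}=O(K(1+m/h))$. In the NO case, every successful execution again makes more than $mK/8$ transmissions. The gap is $\Omega(\min\{m,h\})=\Omega(\alpha)$.

For fixed parameters both reductions take polynomial time, which proves NP-hardness.

Now suppose a polynomial-time policy has ratio $c\alpha$. Simulate it for $mK/8$ transmissions, and accept if it finishes. In the NO case it never does. In the YES case its expected cost is at most $mK/16$ when $c$ is small enough, so it finishes with probability at least $1/2$. Hence NP = RP. ∎

**Proof of Corollary 1:** The upper bounds follow from Theorems 2 and 3, since $D=O(\ln n)$.

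For the lower bounds, start with a formula of size $n_0$. Take $q=1/2$ and $m=\lfloor c_1\ln\ln n_0\rfloor$, with $c_1$ small enough that the factors $2^{2^{O(m)}}$ above are at most $n_0$. The instance of Lemma 7 and its realization (i) are built in time $n_0^{O(\ln\ln\ln n_0)}$. Their size $n$ thus has $\ln\ln n=O(m)$, and the gap is

$$\Omega(m/\ln m)=\Omega(\ln\ln n/\ln\ln\ln n).$$

The simulation in the preceding proof now gives the stated algorithm for 3SAT. ∎

**Proof of Theorem 5:** Both parts use the always-active network without transversals, with $q=1/2$.

(a) Take $g=2^{m+1}|\Sigma|$ and $m=\lfloor c_1\ln\Delta\rfloor$. In the YES case, attach every relay to its path node and every receiver to one of the $K$ covering relays. By (9), this VDS costs $O(mK)$.

In any VDS, the members of a cluster have at most $2|\Sigma|$ possible parents. One of these relays has at least $2^m$ children, and by (9) it pays at least $m$. The label sets of such relays cover all clusters. In the NO case there are more than $mK/8$ of them by Lemma 6, so the VDS costs more than $m^2K/8$. The gap is $\Omega(m)$.

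(b) Take $g=\lceil\log_2(2d|B|)\rceil$ and $m=\lfloor c_1\ln\min\{\rho,\Delta\}\rfloor$, with $c_1$ small enough that $gd|B|\le\rho$. Use powers 1 and $\rho$. The existing links are present only at power $\rho$. Make each cluster a clique whose links are present at both powers.

In the YES case, informing the relays costs $O(\rho K)$. One transmission of a covering relay informs some member of each of its clusters with probability at least $1-d|B|2^{-g}\ge1/2$. So reaching every cluster costs $O(\rho K)$. Finishing inside the clusters at power 1 costs $O(gd|B|K)=O(\rho K)$.

In the NO case, the first informed member of each cluster must hear a relay at power $\rho$. By Lemma 6, every successful execution costs more than $\rho mK/8$. The gap is again $\Omega(m)$. ∎
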